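# Necessary and sufficient conditions for the vector Robbins–Siegmund theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mahajan, Niculescu and Vidyasagar (2026) extended the Robbins–Siegmund theorem to non-negative vector processes satisfying $\mathbb E_n[X_{n+1}]\le A_nX_n+Y_n-Z_n$, under sufficient conditions on infinite products of invertible matrices. In this paper, we obtain conditions that are also necessary. For arbitrary adapted non-negative matrices, all such processes with summable $Y_n$ are almost surely bounded if and only if there is a predictable linear Lyapunov function whose coefficients stay away from zero and infinity. The same condition characterizes the summability of $Z_n$. A second Lyapunov condition gives convergence, and every condition on the sample path of the matrices that guarantees convergence implies these two. For deterministic matrices, they reduce to an explicit test. We apply the results to autoregressive almost supermartingales with unbounded memory and to stochastic gradient descent with unbounded delays.

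**Keywords:** Stochastic approximation; almost supermartingales; converse Lyapunov theorems; time-delay systems

## 1 Introduction

Many algorithms in optimization, control, and machine learning refine an estimate step by step from noisy data. A common way to prove that they converge is to find a non-negative error measure that decreases in conditional mean up to summable perturbations, and then to apply the theorem of Robbins and Siegmund [16]. We refer the reader to [7] for a survey. Recent extensions include quantitative versions [13], non-summable perturbations [9], and results of Olivier type [4]. Supermartingales in the semidefinite order are studied in [18].

Algorithms with delays or several agents often have several coupled error measures, which leads to a vector inequality with matrix coefficients $A_n$. Wang and Nedić [19] treat such inequalities when, up to summable perturbations, there is a fixed positive vector $v$ with $A_n^\top v\le v$. The work closest to ours is that of Mahajan, Niculescu and Vidyasagar [11]. Their main theorem gives convergence of the vector process when the $A_n$ are dominated by deterministic invertible matrices whose product converges to an invertible limit. They also treat random matrices whose product has a *deterministic* invertible limit, and monomial matrices.

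These conditions are only sufficient. For example, the only constant dominating matrix for which the main theorem of [11] gives convergence of the vector process is the identity. Stability of the deterministic recursion $x_{n+1}=A_nx_n$ is not the right replacement. The process can grow exponentially even when the matrix products decay exponentially on every sample path (Remark 5).

In this paper, we identify the exact conditions. They are expressed through predictable solutions of the adjoint inequality $A_n^\top v_{n+1}\le v_n$, which we call *weights*. Similar objects appear as absolute probability processes in consensus [17], dual paths in von Neumann–Gale systems [2], and deflators in finance [8]. Our first converse is modeled on the equivalence between boundedness in probability and the existence of a deflator [8]. The second uses a change of measure in the spirit of [6, 10]. To our knowledge, no converse to the vector Robbins–Siegmund theorem was previously available.

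Our contributions are the following.

- In Sec. 2, we prove a vector Robbins–Siegmund theorem for adapted matrices under two conditions (Theorem 2). The first is necessary for boundedness and for summability, for every matrix process and on every event (Theorem 3). Both are implied by any sample path condition that guarantees convergence (Theorem 4). We deduce an explicit necessary and sufficient test in the setting of [11, Theorem 2], and we remove the assumption of a deterministic limit from [11, Theorem 3].
- In Sec. 3, we show that the conclusions survive summable autoregressive perturbations with unbounded memory.
- In Sec. 4, we illustrate the results on stochastic gradient descent (SGD) with unbounded random delays.

We write $x(i)$ and $A(i,j)$ for entries, $e_i$ for the unit vectors, and $\mathbf 1$ for the vector of ones. The $\ell_1$ norm is $|x|$, and $\|A\|$ is the induced matrix norm. Inequalities and maxima are taken entrywise.

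## 2 Exact vector generalizations of the Robbins–Siegmund theorem

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space with a filtration $\{\mathcal F_n\}_{n\ge0}$, and write $\mathbb E_n=\mathbb E[\,\cdot\,|\mathcal F_n]$. Non-negative random variables are not assumed to be integrable. A process is **predictable** if its $n$-th term is $\mathcal F_{n-1}$-measurable, where $\mathcal F_{-1}:=\mathcal F_0$. We start from the scalar result.

**Theorem 1 (Robbins and Siegmund [16]).** Let $U_n,\beta_n,y_n,z_n$ be adapted $\mathbb R_+$-valued processes with
$$\mathbb E_n[U_{n+1}]\le(1+\beta_n)U_n+y_n-z_n,\qquad n\ge0. \tag{1}$$
Then, almost surely on $\{\sum_n(\beta_n+y_n)<\infty\}$, the sequence $U_n$ has a finite limit and $\sum_nz_n<\infty$.

### 2.1 Review of some results from probability theory

**(C1)** If (1) holds for $n\ge m$ with $\beta_n=0$, then for all $\epsilon,\delta>0$,
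$$\mathbb P\Big(\sup_{n\ge m}\Big[U_n+\sum_{k=m}^{n-1}z_k\Big]>\epsilon,\ \ U_m+\sum_{n\ge m}y_n\le\delta\Big)\le\frac\delta\epsilon .$$

**(C2)** If $G_n\in\mathcal F_n$, then, up to a null set, infinitely many $G_n$ occur exactly when $\sum_n\mathbb P(G_{n+1}|\mathcal F_n)=\infty$.

**(C3)** If a convex set $\mathcal K$ of non-negative random variables is bounded in probability, then there is a bounded random variable $\rho>0$ such that $\mathbb E[\rho f]\le1$ for all $f\in\mathcal K$.

**(C4)** For non-negative random variables $f_k$, there are finite convex combinations $g_k$ of $f_k,f_{k+1},\dots$ that converge almost surely in $[0,\infty]$.

To obtain (C1), consider on $\{U_m\le\delta\}$ the process $\delta-U_m+U_n+\sum_{k=m}^{n-1}(z_k-y_k)$, stopped at the first $n$ with $U_m+\sum_{k=m}^ny_k>\delta$. It is a non-negative supermartingale starting at $\delta$, so the maximal inequality applies. Result (C2) is Lévy's Borel–Cantelli lemma [14], (C3) follows from [3, Lemma 2.3], and (C4) is [5, Lemma A1.1]. Applying (C4) on the product of $\Omega$ with a countable set shows that the same convex combinations can be used for countably many sequences at once.

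### 2.2 Vector generalization of Theorem 1

Let $\{A_n\}_{n\ge0}$ be an adapted $\mathbb R_+^{p\times p}$-valued process. A **solution** is a triple $(X,Y,Z)$ of adapted $\mathbb R^p_+$-valued processes such that
$$\mathbb E_n[X_{n+1}]\le A_nX_n+Y_n-Z_n,\qquad n\ge0. \tag{2}$$
For a solution, define $\Omega_1=\{\sum_n|Y_n|<\infty\}$. For $n\ge m$, define
$$\Phi_{m,n}=A_{n-1}\cdots A_m,\qquad \pi_{m,n}(i)=\prod_{k=m}^{n-1}A_k(i,i),$$
with $\Phi_{m,m}=I$ and $\pi_{m,m}(i)=1$. Coordinate $i$ is **persistent** on a sample path if, for some $m$, $\lim_n\pi_{m,n}(i)$ exists in $(0,\infty)$.

A **weight** is a predictable $\mathbb R_+^p$-valued process $\{v_n\}_{n\ge0}$ such that, almost surely,
$$A_n^\top v_{n+1}\le v_n,\qquad n\ge0. \tag{3}$$
Since $v_{n+1}$ is $\mathcal F_n$-measurable, every solution satisfies
$$\mathbb E_n[v_{n+1}^\top X_{n+1}]\le v_n^\top X_n+v_{n+1}^\top Y_n-v_{n+1}^\top Z_n. \tag{4}$$

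For an event $E\in\mathcal F$, we consider the following conditions.

**(W1)** There is a weight $v$ such that, almost surely on $E$, $0<\liminf_nv_n(i)\le\limsup_nv_n(i)<\infty$ for every $i$.

**(W2)** There is a weight $w$ such that, almost surely on $E$, $w_n(i)\to\infty$ for every $i$ that is not persistent.

**Lemma 1.** Under (W1), the weight can be chosen so that $0<v_n(i)\le1$ for all $n,i$, and $\underline v:=\inf_{n,i}v_n(i)>0$ almost surely on $E$.

**Proof.** Add to $v$ the strictly positive weight $\mathbf 1\prod_{k<n}(1+\|A_k\|)^{-1}$. Then divide the resulting $v_n$ by $\max_{k\le n}|v_k|$. The divisor is predictable and non-decreasing, so (3) is preserved. It is bounded on $E$, which gives $\underline v>0$. □

Whenever (W1) holds, we fix such a weight and define
$$\hat X_n(i)=v_n(i)X_n(i),\qquad \hat Z_n(i)=v_{n+1}(i)Z_n(i),\qquad P_n(i,j)=\frac{v_{n+1}(i)A_n(i,j)}{v_n(j)}.$$
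The matrix $P_n$ is $\mathcal F_n$-measurable, its column sums are at most one, and
$$\mathbb E_n[\hat X_{n+1}]\le P_n\hat X_n+Y_n-\hat Z_n. \tag{5}$$
We also set $S_n=|\hat X_n|$ and $L_i=\{\sum_n(1-P_n(i,i))=\infty\}$, and note that
$$\prod_{k=m}^{n-1}P_k(i,i)=\frac{v_n(i)}{v_m(i)}\,\pi_{m,n}(i). \tag{6}$$

A solution is **eventually unforced** if there is a deterministic $m$ with $Y_n=0$ for all $n\ge m$.

**Lemma 2.** Suppose (W1) holds, and fix an event $H$ and a coordinate $i$. If $\hat X_n(i)\to0$ almost surely on $H$ for every eventually unforced solution, then $\hat X_n(i)\to0$ almost surely on $H\cap\Omega_1$ for every solution.

**Proof.** Fix a solution and an integer $m$. Let $X'_n=X_n$ for $n\le m$, and
$$X'_{n+1}(j)=X_{n+1}(j)\,\frac{(A_nX'_n)(j)}{(A_nX_n+Y_n)(j)},\qquad n\ge m,$$
with $0/0=0$. By induction, $0\le X'_n\le X_n$. Put $X''=X-X'$. The fraction is $\mathcal F_n$-measurable, so for $n\ge m$,
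$$\mathbb E_n[X'_{n+1}]\le A_nX'_n,\qquad \mathbb E_n[X''_{n+1}]\le A_nX''_n+Y_n .$$
By hypothesis, $v_n(i)X'_n(i)\to0$ on $H$. Since $X''_m=0$, applying (C1) to $v_n^\top X''_n$ gives
$$\mathbb P\big(H\cap\Omega_1\cap\{\limsup_n\hat X_n(i)>\epsilon\}\big)\le\frac\delta\epsilon+\mathbb P\Big(\Omega_1\cap\Big\{\sum_{n\ge m}|Y_n|>\delta\Big\}\Big).$$
Let $m\to\infty$, then $\delta\to0$, and finally $\epsilon\to0$. □

**Theorem 2.** Suppose (W1) holds. Then, for every solution, almost surely on $E\cap\Omega_1$:

1. $\{X_n\}$ is bounded and $\sum_n|Z_n|<\infty$.
2. $X_n(i)$ converges for every persistent $i$.
3. If (W2) also holds, then $X_n(i)\to0$ for every other $i$. In particular, $X_n$ converges.

**Proof.** Summing (5) over the coordinates gives
$$\mathbb E_n[S_{n+1}]\le S_n+|Y_n|-|\hat Z_n|. \tag{7}$$
By Theorem 1, $S_n$ converges and $\sum_n|\hat Z_n|<\infty$ on $\Omega_1$. Since $\underline v>0$ on $E$, this proves the first part.

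Consider a sample path in $E$ on which $i$ is persistent. For a suitable $m$, the right side of (6) is bounded away from zero, while the left side is non-increasing in $n$. Hence the path is not in $L_i$, and $v_n(i)$ has a positive limit. Now let $U_n=S_n-\hat X_n(i)$. Summing (5) over the coordinates other than $i$ gives
$$\mathbb E_n[U_{n+1}]\le U_n+(1-P_n(i,i))S_n+|Y_n|.$$
By Theorem 1, $U_n$ converges almost surely on $\Omega_1\setminus L_i$, and therefore so does $\hat X_n(i)$. This proves the second part.

For an eventually unforced solution, (4) and Theorem 1 show that $w_n^\top X_n$ is almost surely bounded. Thus $X_n(i)\to0$ almost surely on $H=E\cap\{i\text{ is not persistent}\}$. Lemma 2 gives the third part. □

### 2.3 First converse: boundedness and summability

We now construct weights from properties of the solutions. Given deterministic numbers $b_n>0$, let $\mathcal C_b$ be the set of solutions with $X_0=0$ and $\mathbb E\sum_nb_n|Y_n|\le1$.

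**Lemma 3.** Let $\{c_n\}$ be a predictable $\mathbb R^p_+$-valued process. Suppose that $\sum_nc_{n+1}^\top Z_n<\infty$ almost surely on $E$ for every solution in $\mathcal C_b$. Then there are a weight $v$ and a random variable $\kappa\ge0$, almost surely positive on $E$, such that
$$\kappa\,c_{n+1}\le v_{n+1}\le b_n\mathbf 1,\qquad n\ge0.$$

**Proof.** *Step 1: a bound in expectation.* The set $\mathcal C_b$ is closed under countable convex combinations. Indeed, (2) and the bound on $Y$ are preserved by monotone convergence. Finiteness of $X_{n+1}$ and $Z_n$ then follows by induction from $\mathbb E_n[X_{n+1}]+Z_n\le A_nX_n+Y_n$.

Let $\mathcal K$ be the convex set of the variables $1_E\sum_nc_{n+1}^\top Z_n$ arising from $\mathcal C_b$. If $\mathcal K$ were not bounded in probability, there would be $\delta>0$ and $f_k\in\mathcal K$ with $\mathbb P(f_k>4^k)\ge\delta$. Then $\sum_{k\ge1}2^{-k}f_k\in\mathcal K$ would be infinite with probability at least $\delta$, contrary to the hypothesis.

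Take $\rho$ from (C3), multiply it by $1_E$, and set $\rho_n=\mathbb E_n[\rho]$. By scaling, every solution with $X_0=0$ satisfies
$$\mathbb E\sum_n\rho_nc_{n+1}^\top Z_n\le\mathbb E\sum_nb_n|Y_n|. \tag{8}$$
Let $\kappa=\inf_n\rho_n$. Stopping at the first $n$ with $\rho_n<\epsilon$ gives $\mathbb E[\rho1_{\{\kappa<\epsilon\}}]\le\epsilon$. Hence $\kappa>0$ almost surely on $E$.

*Step 2: definition of the weight.* Let $\mathcal D_{n,i}$ be the set of solutions such that
$$Y_n=e_i,\qquad Y_k=0\ \ (k\ne n),\qquad X_k=0\ \ (k\le n),\qquad Z_k=0\ \ (k<n).$$
Define the *reward* of such a solution by $R=\mathbb E_n\sum_{k\ge n}\rho_kc_{k+1}^\top Z_k$. Let $v_{n+1}(i)$ be the essential supremum of the rewards over $\mathcal D_{n,i}$. It is $\mathcal F_n$-measurable.

Multiplying an element of $\mathcal D_{n,i}$ by $1_G$, with $G\in\mathcal F_n$, gives another solution. So (8) yields $\mathbb E[1_GR]\le b_n\mathbb P(G)$ for all such $G$, and therefore $v_{n+1}(i)\le b_n$. The element with $X\equiv0$ and $Z=Y$ shows that $v_{n+1}(i)\ge\rho_nc_{n+1}(i)$.

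*Step 3: verification of (3).* Set $v_0=A_0^\top v_1$. Fix $n\ge1$ and $j$. For each $i$, choose $(X^i,Y^i,Z^i)\in\mathcal D_{n,i}$, with reward $R^i$. Define
$$R=\sum_iA_n(i,j)R^i,\qquad G=\{R>v_n(j)\},\qquad g=\mathbb P(G|\mathcal F_{n-1}).$$
Let $\chi=1_G/g$ on $\{g>0\}$ and $\chi=0$ elsewhere. Consider the triple given by $Y_{n-1}=e_j$, $X_n=\chi e_j$,
$$(X_{k+1},Z_k)=\chi\sum_iA_n(i,j)\,(X^i_{k+1},Z^i_k),\qquad k\ge n,$$
and with all other terms zero. It satisfies (2) at time $n-1$ because $\mathbb E_{n-1}[\chi]=1_{\{g>0\}}$. At time $n$,
$$\mathbb E_n[X_{n+1}]+Z_n\le\chi\sum_iA_n(i,j)e_i=A_nX_n,$$
and at later times (2) holds by linearity.

The triple thus belongs to $\mathcal D_{n-1,j}$, so its reward $\mathbb E_{n-1}[\chi R]$ is at most $v_n(j)$. Consequently,
$$\mathbb E_{n-1}\big[\chi\,(R-v_n(j))\big]\le0 .$$
The integrand is non-negative, and it is almost surely positive on $G$. Hence $\mathbb P(G)=0$. Each $v_{n+1}(i)$ is the supremum of countably many rewards, and the $R^i$ were chosen separately for each $i$. It follows that $\sum_iA_n(i,j)v_{n+1}(i)\le v_n(j)$ almost surely. □

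A given probability space may carry too little randomness to exhibit an unbounded solution. We therefore define its **randomized extension** by adjoining independent uniform variables $u_1,u_2,\dots$ on $[0,1]$, independent of $\mathcal F$, with the filtration $\mathcal F_n\vee\sigma(u_1,\dots,u_n)$. The matrices and their law are unchanged.

**Theorem 3.** Let $E\in\mathcal F$, and let $\{c_n\}$ be a predictable $\mathbb R^p_+$-valued process. The following are equivalent.

1. There are a weight $v$ and a random variable $\kappa\ge0$, almost surely positive on $E$, such that $\kappa c_n\le v_n\le\mathbf 1$ for all $n\ge1$.
2. Every solution on the randomized extension satisfies $\sup_nc_n^\top X_n<\infty$ almost surely on $E\cap\Omega_1$.
3. Every solution on the original space satisfies $\sum_nc_{n+1}^\top Z_n<\infty$ almost surely on $E\cap\Omega_1$.

In particular, taking $c_n=\mathbf 1$, condition (W1) is necessary and sufficient for boundedness of $X$, and also for summability of $Z$.

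**Proof.** Statement 1 implies statement 2 by (4) and Theorem 1. Statement 3 implies statement 1 by Lemma 3 with $b_n=1$.

Assume statement 2, and let $(X,Y,Z)$ be a solution on the original space. Define
$$t_n=1+\sum_{k\le n}c_{k+1}^\top Z_k,\qquad q_n=\frac{c_{n+1}^\top Z_n}{t_n}\in[0,1).$$
Let $X'_0=X_0$ and
$$X'_{n+1}=X_{n+1}+\frac{1_{\{u_{n+1}<q_n\}}}{q_n}Z_n,$$
where the last term is zero if $q_n=0$. That term has conditional mean at most $Z_n$, and $X'\ge X$. So $(X',Y,0)$ is a solution on the extension.

Since $\prod_{k\le n}(1-q_k)=1/t_n$, we have $\sum_nq_n=\infty$ on $\{t_n\to\infty\}$. By (C2), almost surely on this event, $u_{n+1}<q_n$ infinitely often. At those times $c_{n+1}^\top X'_{n+1}\ge t_n$. Statement 2 therefore forces $E\cap\Omega_1\cap\{t_n\to\infty\}$ to be a null set, which is statement 3. □

### 2.4 Second converse: convergence

The hypothesis $\sum_n\beta_n<\infty$ of Theorem 1 concerns only the sample path of the coefficients, and it is valid on every probability space. We now characterize all hypotheses of this kind in the vector case.

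Let $\mathbb A$ be the space of sequences of non-negative $p\times p$ matrices, with the product topology. A Borel set $\mathcal S\subseteq\mathbb A$ is **admissible** if, on every filtered probability space, for every adapted $A=\{A_n\}$ and every solution of (2), $X_n$ converges to a finite limit almost surely on $\{A\in\mathcal S\}\cap\Omega_1$.

**Theorem 4.** A Borel set $\mathcal S\subseteq\mathbb A$ is admissible if and only if, for every adapted matrix process $A$ on any filtered probability space, (W1) and (W2) hold with $E=\{A\in\mathcal S\}$.

**Proof.** Sufficiency is Theorem 2. For necessity, we may work on $\Omega=\mathbb A$ with the law of $A$, the filtration $\mathcal F_n=\sigma(A_0,\dots,A_n)$, and $E=\mathcal S$. Weights on this space, composed with $A$, are weights on the original space.

Admissibility gives statement 2 of Theorem 3 with $c_n=\mathbf 1$. Hence (W1) holds, and we may use the notation of Sec. 2.2. We prove (W2) in four steps.

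*Step 1: almost surely on $E\setminus L_i$, coordinate $i$ is persistent.* Fix $m\ge1$. Let $X_n=0$ for $n<m$ and $X_n=\pi_{m,n}(i)e_i$ for $n\ge m$. This is a solution whose only forcing term is $Y_{m-1}=e_i$. Thus, almost surely on $E$, $\pi_{m,n}(i)$ has a finite limit for every $m\ge1$. Outside $L_i$, we have $\prod_{k\ge m}P_k(i,i)>0$ for large $m$, and (6) shows that the limit is positive.

*Step 2: for every solution, $\hat X_n(i)\to0$ almost surely on $E\cap L_i\cap\Omega_1$.* Let $H=E\cap L_i$. By Lemma 2, we may assume that $Y_n=0$ for all $n\ge m$, where $m\ge1$. We will compare $\hat X$ with a particle that moves among the coordinates.

Add a coordinate $0$ by setting $P_n(0,0)=1$ and, for $j\ge1$,
$$P_n(j,0)=0,\qquad P_n(0,j)=1-\sum_{l\ge1}P_n(l,j).$$
The columns of the enlarged matrix sum to one. For $n\ge m$, let $\check X_n=\hat X_n/(1+S_m)$, with $\check X_n(0)=0$. Let $x_m$ be the probability vector that agrees with $\check X_m$ on $\{1,\dots,p\}$, and define
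$$x_{n+1}=\check X_{n+1}+P_nx_n-\mathbb E_n[\check X_{n+1}],\qquad n\ge m.$$
By (5) and induction, $x_n\ge\check X_n$ and $\mathbb E_n[x_{n+1}]=P_nx_n$. Put $\eta_{n+1}(j)=x_{n+1}(j)/(P_nx_n)(j)$, with value one when the denominator vanishes. Then, almost surely,
$$\mathbb E_n[\eta_{n+1}(j)]=1,\qquad x_{n+1}(j)=\eta_{n+1}(j)\,(P_nx_n)(j). \tag{9}$$

Adjoin to $\mathbb A$ coordinates $\zeta_m,\zeta_{m+1},\dots$ with values in $\{0,\dots,p\}$. Let $\mathcal G_n$ be generated by $\mathcal F_n$ and the $\zeta_k$ with $k\le n$. For $n\ge m$ and $G\in\mathcal F_n$, define
$$\mathbb Q(G,\zeta_m=j_m,\dots,\zeta_n=j_n)=\mathbb E\Big[1_G\,x_m(j_m)\prod_{k=m}^{n-1}P_k(j_{k+1},j_k)\,\eta_{k+1}(j_{k+1})\Big].$$
By (9), these are consistent probability measures. Kolmogorov's theorem extends them to a probability measure $\mathbb Q$. Again by (9),
$$\mathbb Q(\zeta_{n+1}=j\,|\,\mathcal G_n)=P_n(j,\zeta_n),\qquad \mathbb Q(G,\zeta_n=j)=\mathbb E[1_Gx_n(j)]. \tag{10}$$
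In particular, every $\mathbb P$-null set in $\mathcal F_n$ is $\mathbb Q$-null.

For $1\le j\le p$, let $\tilde X_n(j)=1_{\{\zeta_n=j\}}/v_n(j)$ when $n\ge m$, and let $\tilde X_n=0$ when $n<m$. By (10),
$$\mathbb E_{\mathbb Q}[\tilde X_{n+1}|\mathcal G_n]=A_n\tilde X_n,\qquad n\ge m.$$
So $\tilde X$ is a solution under $\mathbb Q$, with the single forcing term $\tilde Y_{m-1}(j)=1/v_m(j)$. By admissibility, it converges $\mathbb Q$-almost surely on $E$.

Whenever $\zeta_{n+1}\ne\zeta_n$, we have $|\tilde X_{n+1}-\tilde X_n|\ge1$. Hence, $\mathbb Q$-almost surely on $E$, $\zeta_n$ is eventually constant, and (C2) gives $\sum_n(1-P_n(\zeta_n,\zeta_n))<\infty$. On $H$, the eventual value therefore differs from $i$. Thus $\mathbb Q(H,\zeta_n=i)\to0$.

Since $\bigcup_n\mathcal F_n$ generates the Borel sets of $\mathbb A$, there are $H_n\in\mathcal F_n$ with $\mathbb P(H\triangle H_n)+\mathbb Q(H\triangle H_n)\to0$. By (10),
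$$\mathbb E[1_{H_n}x_n(i)]=\mathbb Q(H_n,\zeta_n=i)\to0 .$$
Therefore $1_Hx_n(i)\to0$ in $\mathbb P$-probability. The same holds for $1_HX_n(i)$, because $X_n(i)\le(1+S_m)x_n(i)/\underline v$ on $H$. By admissibility, $X_n(i)$ converges $\mathbb P$-almost surely on $H$, so its limit there is zero.

*Step 3: a uniform tail estimate.* Define the random sets
$$K=\{i:\omega\in L_i\},\qquad K_n=\{i:\mathbb P(L_i|\mathcal F_{n-1})>1/2\}.$$
By Lévy's zero-one law, almost surely $K_n=K$ for all large $n$. For a solution, let
$$T_n=\sum_{i\in K_n}\hat X_n(i),\qquad z_n=\sum_{i\in K_{n+1}}\hat Z_n(i),\qquad \beta_n=\sum_{j\notin K_n}\ \sum_{i\in K_{n+1}}P_n(i,j),$$
where the indices range over $\{1,\dots,p\}$. Since $K_{n+1}$ is $\mathcal F_n$-measurable, (5) gives
$$\mathbb E_n[T_{n+1}]\le T_n+y_n-z_n,\qquad y_n:=\beta_nS_n+|Y_n|. \tag{11}$$
The sequence $\beta_n$ does not depend on the solution. It is almost surely summable, because eventually $\beta_n\le\sum_{j\notin K}(1-P_n(j,j))$.

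Let $\mathcal C=\mathcal C_b$ with $b_n=2^n$. On $\mathcal C$, we have $\mathbb E\sum_{n\ge m}|Y_n|\le2^{-m}$. By (7), (C1) and Markov's inequality, we also have $\mathbb P(\sup_nS_n>r^2)\le2/r$. Hence $\sum_{n\ge m}y_n\to0$ in probability as $m\to\infty$, uniformly over $\mathcal C$. We claim that
$$\lim_{k\to\infty}\ \sup_{\mathcal C}\ \mathbb P\Big(E\cap\Big\{\sum_{n\ge k}z_n>\epsilon\Big\}\Big)=0\qquad\text{for every }\epsilon>0. \tag{12}$$

Suppose not. Then there are $\epsilon\in(0,1)$ and, for each $k$, a solution $(X^k,Y^k,Z^k)\in\mathcal C$ for which the probability in (12) exceeds $\epsilon$. Let $\delta=\epsilon^2/8$. Choose $m_0$ such that $\mathbb P(\sum_{n\ge m_0}y_n>\delta)\le\epsilon/4$ throughout $\mathcal C$. For $m_0\le m\le k$, applying (C1) to (11) yields
$$\epsilon<\frac{2\delta}\epsilon+\frac\epsilon4+\mathbb P(E\cap\{T^k_m>\delta\}).$$
Therefore
$$\mathbb E[1_E\min(T^k_m,1)]\ge\delta\epsilon/2,\qquad m_0\le m\le k. \tag{13}$$

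By (C4), there are convex combinations of $(X^k,Y^k),(X^{k+1},Y^{k+1}),\dots$ that converge almost surely, at every time and in every coordinate, to a limit $(X,Y)$. Fatou's lemma gives $\mathbb E\sum_n2^n|Y_n|\le1$. Starting from $X_0=0$, the conditional Fatou lemma shows inductively that $\mathbb E_n[X_{n+1}]\le A_nX_n+Y_n<\infty$. Thus $(X,Y,0)\in\mathcal C$.

The left side of (13) is concave in the solution. By bounded convergence, the limit satisfies $\mathbb E[1_E\min(T_m,1)]\ge\delta\epsilon/2$ for all $m\ge m_0$. But Step 2 gives $T_m\to0$ almost surely on $E$. This contradiction proves (12).

*Step 4: construction of $w$.* By (12), we can choose $m_1<m_2<\cdots$ such that, throughout $\mathcal C$,
$$\mathbb P\Big(E\cap\Big\{\sum_{n\ge m_k}z_n>2^{-k}\Big\}\Big)\le2^{-k}.$$
Let $\gamma_n=\#\{k:m_k\le n\}$, so that $\gamma_n\to\infty$. For each solution in $\mathcal C$, (7) and Theorem 1 give $\sum_nz_n<\infty$. The Borel–Cantelli lemma then gives
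$$\sum_n\gamma_nz_n=\sum_k\sum_{n\ge m_k}z_n<\infty\quad\text{almost surely on }E.$$
Apply Lemma 3 with $b_n=2^n$ and $c_{n+1}(i)=\gamma_nv_{n+1}(i)1_{\{i\in K_{n+1}\}}$. We obtain a weight $w$ such that, almost surely on $E$, $w_{n+1}(i)\ge\kappa\underline v\gamma_n$ for all $i\in K$ and all large $n$. By Step 1, $K$ contains every coordinate that is not persistent. Hence (W2) holds. □

**Remark 1.** Theorem 3 concerns one fixed matrix process. Theorem 4 concerns conditions that are valid under every law, and its proof uses this in Step 2. We do not claim that (W2) is necessary when convergence is required under only one random law. For deterministic matrices there is no such distinction, as we show next.

### 2.5 Conditions in terms of products of matrices

Let $\{\bar A_n\}$ be a deterministic sequence of non-negative matrices. For each $N$, define backward in time
$$h^N_N=\mathbf 1,\qquad h^N_n=\max\{\mathbf 1,\ \bar A_n^\top h^N_{n+1}\},\quad n<N.$$
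We consider the following conditions, in which persistence refers to $\{\bar A_n\}$.

**(D1)** $\sup_N\max_{n\le N}|h^N_n|<\infty$.

**(D2)** For every $m$ and every $i$ that is not persistent, row $i$ of $\bar A_{n-1}\cdots\bar A_m$ tends to zero as $n\to\infty$.

**Corollary 1.** Consider all solutions of (2) with $A_n\le\bar A_n$ almost surely, on all filtered probability spaces.

1. They are all almost surely bounded on $\Omega_1$ if and only if (D1) holds. The same is true for the summability of $Z$.
2. They all converge almost surely on $\Omega_1$ if and only if (D1) and (D2) hold.

**Proof.** Each such solution also solves (2) with $A=\bar A$, so it suffices to treat that case. The vector $h^N_n$ is non-decreasing in $N$. Under (D1), its limit is a deterministic weight satisfying (W1). Conversely, if $v$ is a deterministic weight as in Lemma 1, backward induction gives $h^N_n\le v_n/\underline v$, so (D1) holds. The first part now follows from Theorem 2, and from Theorem 3 applied on a one-point probability space.

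Suppose that all solutions converge. Given any adapted $A$ and any solution, let $\tau$ be the first $n$ with $A_n\ne\bar A_n$. Then $(X_n1_{\{\tau\ge n\}},Y_n,0)$ is a solution for $\bar A$. Hence the singleton $\{\bar A\}$ is admissible. Theorem 4 on a one-point space gives (D1) and a deterministic weight $w$ as in (W2). Since $w_n^\top\Phi_{m,n}\le w_m^\top$, condition (D2) follows.

Conversely, assume (D1) and (D2), and take a solution with $Y_n=0$ for $n\ge m$. By the proof of Theorem 2, $S_n$ converges, and so does $\hat X_n(i)$ for each persistent $i$. Hence the sum $T_n$ of the remaining coordinates of $\hat X_n$ converges. Moreover,
$$\mathbb E_m[T_n]\le\sum_{i\text{ not persistent}}(\Phi_{m,n}X_m)(i)\to0 .$$
By Fatou's lemma, $T_n\to0$ almost surely. Lemma 2 and the second part of Theorem 2 complete the proof. □

**Remark 2.** For a constant matrix $\bar A$, (D1) and (D2) hold exactly when, after a permutation of the coordinates,
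$$\bar A=\begin{bmatrix}I&B\\0&C\end{bmatrix}$$
and $C$ has spectral radius less than one. Either diagonal block may be absent. Indeed, $i$ is persistent exactly when $\bar A(i,i)=1$. For such $i$, a weight $h\ge\mathbf 1$ satisfies $h_n(i)-h_{n+1}(i)\ge\sum_{j\ne i}\bar A(j,i)$ for all $n$, so this sum vanishes. Condition (D2) then says that $C^n\to0$. In the other direction, $\big(\mathbf 1,(I-C^\top)^{-1}(\mathbf 1+B^\top\mathbf 1)\big)$ is a constant positive weight.

The next result contains the convergence of $X_n$ asserted in [11, Theorems 2 and 3]. It needs neither a deterministic bound nor a deterministic limit.

**Corollary 2.** Let $\{A_n\}$ be adapted. Let $E$ be the event that, for some $m$, $\Phi_{m,n}$ converges to an invertible matrix as $n\to\infty$. Then, for every solution, $X_n$ converges and $\sum_n|Z_n|<\infty$ almost surely on $E\cap\Omega_1$.

**Proof.** Fix a sample path in $E$ and $0<\epsilon<1/(4p)$. For all large $k$ and all $n\ge k$, the entries of $\Phi_{k,n}=\Phi_{m,n}\Phi_{m,k}^{-1}$ are within $\epsilon$ of those of $I$. Expanding the product according to the first departure from coordinate $i$ gives
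$$\Phi_{k,n}e_i=\pi_{k,n}(i)e_i+\sum_{r=k}^{n-1}\sum_{j\ne i}\pi_{k,r}(i)A_r(j,i)\,\Phi_{r+1,n}e_j .$$
Let $F=\sum_{r=k}^{n-1}\sum_{j\ne i}\pi_{k,r}(i)A_r(j,i)$. Summing the entries other than the $i$-th gives $(1-\epsilon)F\le p\epsilon$, so $F\le1$. The $i$-th entry then gives $|\pi_{k,n}(i)-1|\le2\epsilon$.

By the Cauchy criterion for products, every coordinate is persistent. Thus (W2) holds with $w=0$. Also, $\pi_{k,r}(i)\ge1/2$ and $F\le1$ show that the off-diagonal entries of $A_n$ are summable.

Now define, on the whole space,
$$d_n(i)=\frac1{\max_{k\le n}\pi_{k,n}(i)}\in(0,1],\qquad \beta_n=\max_i\frac{\sum_{j\ne i}A_n(j,i)}{d_n(i)} .$$
The process $d$ is predictable, and $A_n(i,i)d_{n+1}(i)\le d_n(i)$. Hence $A_n^\top d_{n+1}\le(1+\beta_n)d_n$, and $v_n=d_n\prod_{k<n}(1+\beta_k)^{-1}$ is a weight. On $E$, we have $\inf_{n,i}d_n(i)>0$ and $\sum_n\beta_n<\infty$. So (W1) holds, and Theorem 2 applies. □

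**Remark 3.** Convergent and uniformly bounded products do not imply (D1). The matrix $\bar A=\begin{bmatrix}1&0\\1&0\end{bmatrix}$ equals all its powers. If the $\chi_n$ are independent exponential variables with mean one, then $X_n=(1,\chi_n)$ is an unbounded solution with $Y=Z=0$.

**Remark 4.** When the product of the $\bar A_n$ has a singular limit, [11, Theorem 2] concerns $\bar\Psi_nX_n$, where $\bar\Psi_n=\lim_N\bar A_N\cdots\bar A_n$. The rows of $\bar\Psi_n$ are weights, so that statement follows from (4) when $\sup_n\|\bar\Psi_n\|<\infty$. This bound is used in its proof and has to be assumed. For example, take
$$\bar A_n=\begin{bmatrix}1&n\\0&1/2\end{bmatrix},\qquad Y_n=(0,(n+1)^{-2}),\qquad X_{n+1}=\bar A_nX_n+Y_n.$$
The factors are invertible and their product converges. However, $X_{n+1}(1)\ge X_n(1)+1/n$ for $n\ge1$, so $(\bar\Psi_nX_n)(1)\ge X_n(1)\to\infty$.

**Remark 5.** For random matrices, the test of Corollary 1 cannot be applied path by path. Let $p\ge2$ and $1/p<r<1$. Let the $\zeta_n$ be independent and uniform on $\{1,\dots,p\}$, with their natural filtration, and set $A_n=r\mathbf 1e_{\zeta_n}^\top$. Then $\Phi_{m,n}=r^{n-m}\mathbf 1e_{\zeta_m}^\top$ for $n>m$. Since $h^N_m\le\sum_{n\ge m}\Phi_{m,n}^\top\mathbf 1$, every sample path satisfies (D1) and (D2). Nevertheless, $X_n=(rp)^ne_{\zeta_n}$ satisfies $\mathbb E_n[X_{n+1}]=A_nX_n$ and grows exponentially. Thus the predictability of weights is essential, and there is no largest admissible set when $p\ge2$.

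## 3 Autoregressive almost supermartingales with unbounded memory

Let $B_{n,d}$, $0\le d\le n$, be $\mathcal F_n$-measurable non-negative $p\times p$ matrices. Consider adapted $\mathbb R^p_+$-valued processes that satisfy
$$\mathbb E_n[X_{n+1}]\le A_nX_n+\sum_{d=0}^nB_{n,d}X_{n-d}+Y_n-Z_n,\qquad n\ge0. \tag{14}$$
The case $p=1$, $A_n=1$, with bounded memory and summable deterministic bounds on the coefficients, is treated in [11, Theorem 5]. The scalar argument below is a discrete counterpart of path-dependent stochastic Gronwall lemmas [12], and it uses a function of Azéma–Yor type [1].

**Theorem 5.** Define $\Omega_2=\{\sum_n\sum_{d\le n}\|B_{n,d}\|<\infty\}$.

1. If $\{A_n\}$ satisfies (W1), then all three statements of Theorem 2 hold for (14), almost surely on $E\cap\Omega_1\cap\Omega_2$.
2. If $p=1$ and $A_n=1$, then $X_n$ converges and $\sum_nZ_n<\infty$ almost surely on $\Omega_1\cap\Omega_2$. Moreover, some process satisfying (14) with $Y=Z=0$ diverges everywhere outside $\Omega_2$.

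**Proof.** Take $v$ as in Lemma 1. Let $S_n=v_n^\top X_n$, $M_n=\max\{1,S_0,\dots,S_n\}$, and
$$\beta_n=\frac{\sum_{d\le n}\|B_{n,d}\|}{\min_{k\le n}\min_iv_k(i)} .$$
Then $\mathbb E_n[S_{n+1}]\le S_n+\beta_nM_n+|Y_n|$, and $\sum_n\beta_n<\infty$ almost surely on $E\cap\Omega_2$.

Put $U_n=\sqrt{M_n}+S_n/\sqrt{M_n}$. We have
$$U_{n+1}\le\sqrt{M_n}+S_{n+1}/\sqrt{M_n}.$$
This is an equality if $S_{n+1}\le M_n$. Otherwise $U_{n+1}=2\sqrt{S_{n+1}}$, and it is the arithmetic-geometric mean inequality. Consequently,
$$\mathbb E_n[U_{n+1}]\le(1+\beta_n)U_n+|Y_n|.$$
By Theorem 1, $M_n$, and hence $X_n$, is almost surely bounded on $E\cap\Omega_1\cap\Omega_2$. On this event, $Y'_n=Y_n+\sum_dB_{n,d}X_{n-d}$ is therefore summable. Applying Theorem 2 to $(X,Y',Z)$ proves the first part.

For the second part, take $E=\Omega$ and $v_n=1$, and note that the only coordinate is persistent. Finally, let $X_0=1$ and $X_{n+1}=X_n+\sum_dB_{n,d}X_{n-d}$. Then $X_{n+1}\ge X_n+\sum_dB_{n,d}$, so $X_n\to\infty$ outside $\Omega_2$. □

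**Remark 6.** By Theorems 4 and 5, *every* admissible condition on $\{A_n\}$ continues to guarantee convergence after a summable perturbation with arbitrary memory.

## 4 Stochastic gradient descent with unbounded delays

In this section, $\|\cdot\|$ is the Euclidean norm. To minimize $J\colon\mathbb R^p\to\mathbb R$, consider the iteration
$$\theta_{n+1}=\theta_n-\alpha_n(g_n+\xi_{n+1}),\qquad g_n=\sum_{d=0}^{\tau_n}\lambda_{n,d}\nabla J(\theta_{n-d}). \tag{15}$$
The initial point is $\mathcal F_0$-measurable. The learning rate $\alpha_n\ge0$, the delay $\tau_n\in\{0,\dots,n\}$, and the coefficients $\lambda_{n,d}\ge0$, which sum to one, are $\mathcal F_n$-measurable. We make the following assumptions.

**(J1)** $\nabla J$ is $\ell$-Lipschitz, and $\inf J=0$.

**(J2)** For all $0<a<b$, $\|\nabla J\|$ is bounded away from zero on $\{a\le J\le b\}$.

**(N1)** The noise is adapted, $\mathbb E_n[\xi_{n+1}]=0$, and $\mathbb E_n\|\xi_{n+1}\|^2\le\sigma_n^2$ for a finite adapted process $\{\sigma_n\}$.

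As in [15, 20], we measure the delay by $\Delta_n=\sum_{k=n-\tau_n}^{n-1}\alpha_k$. Define
$$\Omega_3=\Big\{\sum_n\alpha_n^2(1+\sigma_n^2)<\infty,\quad\sup_n\Delta_n<\infty,\quad\sum_n\alpha_n\Delta_n^2<\infty\Big\}.$$

**Theorem 6.** Suppose (J1) and (N1) hold.

1. Almost surely on $\Omega_3$, $J(\theta_n)$ converges and $\sum_n\alpha_n\|\nabla J(\theta_n)\|^2<\infty$.
2. If (J2) also holds, then $J(\theta_n)\to0$ and $\nabla J(\theta_n)\to0$ almost surely on $\Omega_3\cap\{\sum_n\alpha_n=\infty\}$.

**Proof.** We begin with the descent estimate used in [11]. Smoothness and the inequality $-2\langle a,g\rangle\le-\|a\|^2+\|a-g\|^2$ give
$$\mathbb E_n[J(\theta_{n+1})]\le J(\theta_n)-\frac{\alpha_n}2\|\nabla J(\theta_n)\|^2+\frac{\alpha_n}2\|\nabla J(\theta_n)-g_n\|^2+\frac{\ell\alpha_n^2}2(\|g_n\|^2+\sigma_n^2).$$
Define
$$J_n^{\max}=\max_{k\le n}J(\theta_k),\qquad V_n=\max_{d\le\tau_n}\Big\|\sum_{k=n-d}^{n-1}\alpha_k\xi_{k+1}\Big\|.$$
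By (J1), $\|\nabla J\|^2\le2\ell J$. So $\|g_k\|^2\le2\ell J_n^{\max}$ for $k\le n$, and $\|\nabla J(\theta_n)-g_n\|\le\ell\big(\Delta_n\sqrt{2\ell J_n^{\max}}+V_n\big)$. Therefore
$$\mathbb E_n[J(\theta_{n+1})]\le J(\theta_n)+\beta_nJ_n^{\max}+Y_n-\frac{\alpha_n}2\|\nabla J(\theta_n)\|^2, \tag{16}$$
where
$$\beta_n=2\ell^3\alpha_n\Delta_n^2+\ell^2\alpha_n^2,\qquad Y_n=\ell^2\alpha_nV_n^2+\tfrac\ell2\alpha_n^2\sigma_n^2.$$
This has the form (14), with the coefficient $\beta_n$ placed at the first index that attains $J_n^{\max}$. By Theorem 5, the first part follows once we show that $\sum_n\alpha_nV_n^2<\infty$ almost surely on $\Omega_3$.

Let $t_n=\sum_{k<n}\alpha_k$, and fix an integer $C$. For $j\ge0$, define the martingale
$$N^j_n=\sum_{k<n}1_{\{\lfloor t_k\rfloor=j\}}\,1_{\{\sum_{r\le k}\alpha_r^2\sigma_r^2\le C\}}\,\alpha_k\xi_{k+1}.$$
Put $O_j=\sup_n\|N^j_n\|$, with $O_j=0$ for $j<0$. Doob's inequality gives $\sum_j\mathbb E[O_j^2]\le4C$.

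Consider a path in $\Omega_3$ with $\sum_n\alpha_n^2\sigma_n^2\le C$, and choose an integer $L\ge\sup_n\Delta_n$. If $\lfloor t_n\rfloor=j$, then $V_n\le2\sum_{l=j-L}^jO_l$. The learning rates with $\lfloor t_n\rfloor=j$ sum to at most $1+\sup_n\alpha_n$. Hence, for almost every such path,
$$\sum_n\alpha_nV_n^2\le4(L+1)^2\big(1+\sup_n\alpha_n\big)\sum_jO_j^2<\infty .$$
Taking the union over $C$ proves the first part.

If $\lim_nJ(\theta_n)>0$, then (J2) keeps $\|\nabla J(\theta_n)\|$ away from zero for large $n$. This contradicts the first part when $\sum_n\alpha_n=\infty$. So $J(\theta_n)\to0$, and the bound $\|\nabla J\|^2\le2\ell J$ completes the proof. □

**Remark 7.** For bounded delays, the first condition in $\Omega_3$ implies the other two. This gives the conclusions of [11, Theorem 6] without deterministic bounds on $\alpha_n$ or $\sigma_n$. With $\alpha_n=1/(n+1)$ and bounded variance, any adapted delays of order $n/\log n$ are allowed. Unbounded delays are treated under other assumptions in [15, 20, 21], and we do not claim that the delay condition here is optimal.

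## 5 Conclusion

We characterized when the conclusions of the Robbins–Siegmund theorem hold for non-negative vector processes. For every adapted matrix process, boundedness and summability are each equivalent to the existence of a predictable weight that is bounded above and below. Together with a second weight, which diverges on the coordinates that are not persistent, this accounts for every sample path condition that guarantees convergence. For deterministic matrices, the two conditions become the explicit test (D1)–(D2).

The existence of weights also makes every such convergence theorem stable under summable perturbations with unbounded memory, which we used to analyze delayed SGD. It remains open to characterize convergence under a single prescribed random law of the matrices.
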